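# Identifying Vector Autoregressive Models with Arbitrarily Many Latent Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the whole transition matrix of a vector autoregressive (VAR) model is determined by the autocovariances of a few of its components. The graph and the number of latent processes are unknown, the latent processes may form cycles, and the noise is uncorrelated across processes and may be Gaussian. We consider generic models in which each process depends on its own past. If the edges leaving each node extend to disjoint paths into the observed set, we show that the true model is one of finitely many sparsest explanations of the data. Our main theorem gives conditions, testable in randomized polynomial time, under which it is the only one: every other model, with any number of latent processes, has more nonzero coefficients. The conditions do not bound the number of latent processes per observed one. The four corners of a square grid determine the entire weighted grid, whatever its size, and $O(\log N)$ random nodes determine a sparse random network on $N$ nodes.

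## 1 Introduction

Recordings of a brain, an economy or a regulatory network usually cover a small part of the system. Regressing the recorded series on their past (Granger 1969) then mixes direct influences with those that pass through, or originate in, the unrecorded part. One would like to separate the two, and to reconstruct the unrecorded part itself.

The basic model for this question has observed processes $\vec X(t)\in\mathbb R^n$ and latent processes $\vec Z(t)\in\mathbb R^m$ obeying

$$
\begin{bmatrix}\vec X(t+1)\\ \vec Z(t+1)\end{bmatrix}
=A\begin{bmatrix}\vec X(t)\\ \vec Z(t)\end{bmatrix}+\vec\omega(t+1),
\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}. \tag{1}
$$

Salehkaleybar et al. (2018) studied (1) with $m\le n$ and nilpotent $A_{22}$. When the latent noise is weak enough, they recover the support of $A_{11}$ and the lengths of the latent paths. From these lengths they reconstruct latent trees, and they list the minimal networks in a somewhat larger class. They leave cycles in $A_{22}$ as an open direction.

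We show that the autocovariances of $\vec X$ can determine all four blocks of $A$, with their weights, even if the latent sub-network is strongly connected and $m$ is arbitrarily large compared with $n$.

**Contributions:** We assume that the noise is uncorrelated across processes and that each process of the true model depends on its own past. The following results hold for almost all weights and noise variances, with no condition on the noise power ratio.

- Suppose the edges leaving each node extend to disjoint paths that end at observed nodes. Then the true model minimizes both the number of latent processes and the number of nonzero coefficients, and only finitely many models are as sparse (Proposition 1 and Theorem 1). Arbitrary cycles are allowed.
- Suppose the graph passes a linear rank test, which we call rigidity, and every nonempty set of latent nodes has two children outside it. Then the true model is the unique sparsest one, up to relabeling and rescaling the latent processes (Theorem 2). This is our main result. Competing models may have any graph, any weights and any number of latent processes.
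- Two graphical conditions imply rigidity (Theorem 3). They give unique recovery of $r$-dimensional grids from $2r$ nodes and of sparse random networks from logarithmically many nodes (Theorem 4). For large grids this number is optimal within a factor of two.

We also give a consistent estimator. We make no claim about its running time or sample complexity.

**Related works:** Jalali and Sanghavi (2012) recover the observed sub-network when it is sparse and a few latent processes act on many observed ones. Geiger et al. (2015) assume $m\le n$. They identify $A_{11}$ and part of $A_{12}$ under non-Gaussian noise, and they obtain finitely many candidates for $A_{11}$ from covariances when $A_{21}=0$. Hochsprung, Runge and Gerhardus (2025) use structural knowledge to identify effects among observed series, again with no edges from observed to latent processes. Hayden, Yuan and Gonçalves (2017) identify the transfer functions among observed nodes when each is driven by its own noise source. Etesami, Kiyavash and Coleman (2016) learn latent polytrees. None of these works recovers a cyclic latent network.

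The condition in Theorem 1 has appeared in settings with more informative data. Hendrickx, Gevers and Bazanella (2019) use disjoint paths for a known graph with known excitations at all nodes. Adams, Hansen and Zhang (2021) use a closely related bottleneck condition for static acyclic models with non-Gaussian or heterogeneous noise. Dai et al. (2026) characterize equivalence of static non-Gaussian models with cycles and latent variables, and our Assumption 2 is their irreducibility condition. Our data are only the second moments of one stationary process.

The proofs start from realization theory (Kalman 1963), and rigidity is an instance of the local rank tests of Glover and Willems (1974). Such a test is local and presupposes the graph. In related network models, local identifiability need not imply global identifiability (Hansson 2026). Our use of algebraic independence to pass from local to global statements is inspired by the rigidity theory of frameworks (Connelly 2005; Tanigawa 2015). The leading-term argument for Theorem 3(b) is in the spirit of Draisma (2008).

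## 2 Problem Definition

Let $N=n+m$. We write $e_i$ for the standard basis vectors of $\mathbb R^N$, $C=[I_n\ \ 0]$ for the projection onto the observed coordinates, and $\|A\|_0$ for the number of nonzero entries of $A$.

The graph $G$ of $A$ has an edge $(j,i)$ whenever $i\ne j$ and $A_{ij}\ne0$. The set of children of $j$ is $\mathrm{ch}(j)$, and it never contains $j$. A matrix is *supported on $G$* if its nonzero off-diagonal entries lie on edges of $G$. Its diagonal is unrestricted. Paths are directed and do not repeat nodes. A set of nodes is *linked* if its members can be joined to observed nodes by pairwise disjoint paths, where a path may consist of a single node.

### 2.1 System Model

A *model* is a pair $(A,\Sigma)$ of real matrices, where $A$ has spectral radius less than one and $\Sigma$ is diagonal and positive definite. The vectors $\vec\omega(t)$ in (1) are i.i.d. with mean zero and covariance $\Sigma$, and the process is stationary. Its observed autocovariances are

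$$
\gamma_X(h)=CA^hPC^\top\quad(h\ge0),\qquad\text{where}\quad P-APA^\top=\Sigma. \tag{2}
$$

Latent nodes with no path to an observed node do not affect $\vec X$, and we delete them from every model.

A model $(A',\Sigma')$, with any number $m'$ of latent processes, is *consistent* with $(A,\Sigma)$ if it has the same $\gamma_X$. For Gaussian noise this means that the observed processes have the same law. Two models are *equivalent* if they differ only by a permutation and a rescaling of the latent processes. Equivalent models have the same $A_{11}$ and, up to latent labels, the same graph.

Some selection principle is unavoidable. If the latent noises are scaled to unit variance, every rotation of $\vec Z$ gives a consistent model. We select by sparsity.

A model is *generic* if the nonzero entries of $A$ and $\Sigma$ are algebraically independent over $\mathbb Q$. For each support, this excludes a set of Lebesgue measure zero. Genericity and the assumptions below are imposed on the true model only.

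**Assumption 1.** Every diagonal entry of $A$ is nonzero.

## 3 Identifiability up to Finitely Many Models

For a symmetric matrix $Q$, let $\Psi_A(Q):=P_QC^\top$, where $P_Q-AP_QA^\top=Q$. The map $\Psi_A$ is linear. The following consequence of realization theory identifies the number of latent processes.

**Proposition 1.** *Let $(A,\Sigma)$ be generic and satisfy Assumption 1. Every consistent model $(A',\Sigma')$ has $m'\ge m$. If $m'=m$, there is an invertible $U$ such that*

$$
A'=U^{-1}AU,\qquad CU=C,\qquad \Psi_A(U\Sigma'U^\top)=\Psi_A(\Sigma). \tag{3}
$$

The first two equations leave $mN$ degrees of freedom in $U$. The next condition lets sparsity and the third equation remove them.

**Definition 1.** A *full fan* at node $j$ is a family of $|\mathrm{ch}(j)|$ paths from $j$ to observed nodes other than $j$, any two of which share only $j$.

Each edge leaving $j$ thus begins exactly one path of the fan. One maximum-flow computation decides whether a full fan exists.

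**Theorem 1.** *Let $(A,\Sigma)$ be generic and satisfy Assumption 1, and suppose that every node has a full fan. Then every consistent model has $\|A'\|_0\ge\|A\|_0$. Up to equivalence, only finitely many attain equality.*

For example, let $G$ be strongly $d$-connected with all out-degrees equal to $d$. By Menger's theorem, Theorem 1 applies as soon as any $d+1$ nodes are observed.

The proof uses that $\gamma_X$ is rational in the parameters. The rank of its Jacobian can therefore be bounded from below at parameter values far outside the stable region. We choose values at which the nodes have widely separated scales, and the problem then splits into one linear system for each fan.

## 4 Learning the Entire Network

We first give an algebraic condition under which the sparsest model is unique. We then derive it from properties of the graph, and finally turn to finite samples.

### 4.1 Network Is Rigid

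For a matrix $A$ supported on $G$, define

$$
\mathcal K_G(A):=\{Y\in\mathbb R^{N\times N}:\ CY=0,\ \ YA-AY\text{ is supported on }G\}.
$$

These are the infinitesimal changes of coordinates that preserve the observed processes and create no new edge. They always include the $m$-dimensional space of diagonal matrices with $CY=0$, which rescale the latent processes.

**Definition 2.** $G$ is *rigid* if $\dim\mathcal K_G(A)=m$ for some $A$ supported on $G$.

If this holds for some $A$, it holds for generic $A$. It says that a minor of degree at most $N^2$ in the entries of $A$ does not vanish. Rigidity can therefore be tested in randomized polynomial time, by one rank computation with random integer weights.

**Assumption 2.** Every nonempty set of latent nodes has at least two children outside the set.

**Theorem 2.** *Let $(A,\Sigma)$ be generic and satisfy Assumptions 1 and 2, and let its graph be rigid. Then every consistent model with $\|A'\|_0\le\|A\|_0$ is equivalent to $(A,\Sigma)$.*

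The proof first shows that an equally sparse competitor satisfies (3). Rigidity forces $U$ to be an algebraic function of $A$ that depends neither on $\Sigma$ nor on the overall scale of $A$. We may therefore separate the noise sources in the last equation of (3) and then let the scale tend to infinity. In this limit, a noise source with direction $u$ contributes the rank-one matrix $u\,(CA^{-1}u)^\top$. Under Assumption 2, the only rank-one matrices in the span of the $N$ true contributions are multiples of these contributions. This determines the columns of $U$.

Assumption 2 cannot be dropped. Consider the rigid graph $Z\to X$ with $n=m=1$ and unit edge weight, and let $A_{11}=\lambda$ and $A_{22}=\mu$ with $0<\mu<\lambda<1$. On $|z|=1$ the spectral density is

$$
\frac{\sigma_X^2|z-\mu|^2+\sigma_Z^2}{|z-\lambda|^2\,|z-\mu|^2},
\qquad\text{and}\qquad
|z-\mu|^2=\frac{\mu}{\lambda}|z-\lambda|^2+\frac{(\lambda-\mu)(1-\lambda\mu)}{\lambda}.
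$$

Hence $\lambda$ and $\mu$ can be exchanged, with new positive variances, without changing $\gamma_X$.

### 4.2 Graphical Conditions for Rigidity

Full fans imply rigidity when they can be chosen compatibly with a common order or a common metric.

**Theorem 3.** *$G$ is rigid if either of the following holds.*

*(a) The nodes can be ordered so that each node $j$ has a full fan whose edges, except possibly those leaving $j$, all point forward.*

*(b) The edges can be given positive lengths so that, for each edge $(j,i)$, there is an observed node $o\neq j$, reachable from $j$, such that every shortest path from $j$ to $o$ begins with $(j,i)$.*

*In both cases, Assumption 2 holds if every latent node has at least two children.*

Both conditions allow cycles among the latent nodes. The lengths in (b) are a certificate and have no relation to the weights in $A$. With unit lengths, (b) is a directed version of the distance-edge-monitoring sets of Foucaud et al. (2022).

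Suppose the latent sub-network is acyclic. List the latent nodes in topological order, followed by the observed nodes, and stop each path of a fan at the first observed node after its start. Then every full fan has the form required in (a), which gives the following.

**Corollary 1.** *Suppose that the latent sub-network is acyclic apart from self-dependence, that every node has a full fan, and that every latent node has at least two children. Then a generic model satisfying Assumption 1 is, up to equivalence, the unique sparsest model with its autocovariances.*

With latent cycles, full fans alone do not imply rigidity. Take a latent cycle $a\to b\to c\to d\to a$, and add the edges $a\leftrightarrow c$ and $b\leftrightarrow d$. Give $a$ and $c$ two common observed children, and give $b$ and $d$ two others. Every node has a full fan. However, if $A_\circ$ is the part of a generic $A$ on the four-cycle, then $A_\circ^2$ is a non-diagonal element of $\mathcal K_G(A)$. Theorem 1 applies to this network, and Theorem 2 does not.

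### 4.3 Learning from Samples

Fix an upper bound $\bar N$ on the number of processes. Let $\Theta$ be a compact set of pairs $(A',\Sigma')$ of size at most $\bar N$, with $A'$ stable and $\Sigma'$ diagonal and positive definite. We assume that $\Theta$ contains the true model.

**Algorithm 1 (sparsest fit).**

1. From $\vec X(1),\dots,\vec X(T)$, compute the sample autocovariances at lags $0\le h<2\bar N$.
2. Keep the members of $\Theta$ whose autocovariances are within $T^{-1/3}$ of these at every such lag.
3. Among them, return one that minimizes $\|A'\|_0+m'$.

**Proposition 2.** *Assume the hypotheses of Theorem 2, and let the noise have finite fourth moments. With probability tending to one as $T\to\infty$, Algorithm 1 returns the true number of latent processes and the true graph, up to latent labels. The distance from its output to the equivalence class of $(A,\Sigma)$ tends to zero in probability.*

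## 5 Results on Grids and Random Networks

We now count the observed nodes needed in two standard families.

**Theorem 4.** *The following networks are rigid and satisfy Assumption 2, so Theorem 2 applies to them.*

*(a) The grid $\{1,\dots,L\}^r$, for any $L\ge2$ and $r\ge1$, with edges in both directions between neighbors and $2r$ suitably chosen corners observed.*

*(b) With probability tending to one as $N\to\infty$ for fixed $d\ge2$, the network in which each node independently picks $d$ distinct children uniformly at random and a uniformly random set of $n\ge1500\,d^3\ln N$ nodes is observed.*

In (a), the two directions of an edge have unrelated weights. In (b), the number of latent processes can be exponential in the number of observed ones. In the other direction, the number of observed nodes must grow with the degree.

**Proposition 3.** *Let $(A,\Sigma)$ be generic and satisfy Assumption 1, and let $\bar d$ be the average out-degree of $G$. If $n\le(\bar d+1)/2$, then infinitely many pairwise inequivalent models with the same support are consistent with it.*

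In particular, no set of $r$ nodes suffices for a grid with $L\ge2r$. The count $d+1$ after Theorem 1 is also optimal within a factor of two.

## 6 Conclusion and Future Work

Under explicit conditions on the graph, the autocovariances of a few processes determine an entire sparse VAR model. This holds with latent feedback, with Gaussian noise, and with any number of latent processes per observed one.

Three questions remain. We do not know whether the finite list in Theorem 1 always has a single member under Assumption 2. Our proofs use self-dependence, so they do not cover the nilpotent matrices $A_{22}$ treated by Salehkaleybar et al. (2018). Finally, Algorithm 1 is an exhaustive search, and we expect nodes far from the observed set to require many samples. Efficient algorithms and sharp sample bounds are open.

# Appendix

Throughout, $k:=\|A\|_0$, and $\operatorname{trdeg}$ denotes transcendence degree over $\mathbb Q$. We use three standard facts.

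**(F1)** A matrix of rational functions over $\mathbb Q$ attains its maximal rank at every point with algebraically independent coordinates. To bound this rank from below, we may evaluate at any point where the functions are defined, stable or not. We may also pass to a limit of such matrices, since rank is lower semicontinuous.

**(F2)** At a point with algebraically independent coordinates, the values of a family of rational functions over $\mathbb Q$ generate a field whose transcendence degree is the rank of their Jacobian.

**(F3)** (Kalman 1963.) For a triple $(C,A,B)$ of state dimension $N$, let $\mathcal O=[C;CA;\dots;CA^N]$ and $\mathcal R=[B,AB,\dots,A^NB]$. Suppose both have rank $N$. Then every triple with $C'A'^hB'=CA^hB$ for all $h\ge0$ has state dimension at least $N$. If its dimension is $N$, it equals $(CU,U^{-1}AU,U^{-1}B)$ for an invertible $U$.

If $A$ has distinct eigenvalues $\lambda_i$ with right and left eigenvectors $v_i$ and $w_i$, the rank conditions in (F3) say that $Cv_i\ne0$ and $w_i^\top B\ne0$ for all $i$.

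An *exit forest* of a graph consists of one edge out of each latent node, namely the first edge of a path with the fewest edges from that node to the observed set. There is exactly one rescaling of the latent processes that gives these edges prescribed nonzero weights.

## A Proof of Proposition 1

**Lemma 1.** *Let $(A,\Sigma)$ be generic and satisfy Assumption 1.*

*(a) $A$ has $N$ distinct nonzero eigenvalues.*

*(b) The columns of $CA^{-1}$ indexed by a linked set are linearly independent. In particular, no column is zero. Under Assumption 2, no two columns are parallel.*

*(c) For $B=PC^\top$, the matrices $\mathcal O$ and $\mathcal R$ have rank $N$.*

*Proof.* By (F1), each claim needs only one example supported on $G$. For (a), take a diagonal matrix.

For (b), take the identity minus the adjacency matrix of the disjoint paths. The column of its inverse at the start of a path is the indicator vector of that path. These vectors have disjoint supports, and each support contains an observed node.

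Under Assumption 2, every pair of nodes is linked. Otherwise Menger's theorem gives a node $c$ that meets all paths from the pair to the observed set. Let $j\ne c$ belong to the pair. The nodes reachable from $j$ without visiting $c$ form a nonempty latent set whose only possible outside child is $c$, a contradiction.

For (c), put unit weights on an exit forest, zero on the other edges, and distinct numbers $\lambda_i\in(0,1)$ on the diagonal. This matrix is triangular in a suitable order. The eigenvector $v_i$ is nonzero along the whole forest path from $i$, so $Cv_i\ne0$. From (2),

$$
w_i^\top PC^\top=w_i^\top\Sigma\,(I-\lambda_iA^\top)^{-1}C^\top .
$$

The coefficient of $\Sigma_{ii}$ here is $w_i(i)\,[C(I-\lambda_iA)^{-1}e_i]^\top$, which is nonzero. So $w_i^\top B\neq0$ for all $i$ and almost all $\Sigma$. ∎

By (2), Lemma 1(c) and (F3), we have $m'\ge m$. If $m'=m$, then $A'=U^{-1}AU$, $CU=C$ and $UP'C^\top=PC^\top$. The matrix $\tilde P=UP'U^\top$ satisfies $\tilde P-A\tilde PA^\top=U\Sigma'U^\top$, and $\tilde PC^\top=UP'C^\top=PC^\top$. This proves (3). ∎

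## B Proof of Theorem 1

We first describe $\Psi_A$ when $A$ is scaled up. Let $A=\alpha\hat A$ with $\hat A$ invertible, and put $s=\alpha^{-2}$. The matrix $W=-\alpha^2P_Q$ solves $\hat AW\hat A^\top=Q+sW$. Therefore $\Phi_s(Q):=-\alpha^2\hat A\,\Psi_{\alpha\hat A}(Q)$ is a rational function of $s$ with no pole at $0$. Its Taylor series is

$$
\Phi_s(Q)=\sum_{q\ge0}s^q\,\hat A^{-q}\,Q\,(C\hat A^{-q-1})^\top. \tag{4}
$$

Write $H=C\hat A^{-1}$, with columns $h_i$. Then $\Phi_0(Q)=QH^\top$ and $\Phi_0(e_ie_i^\top)=e_ih_i^\top$. These $N$ matrices are linearly independent when no $h_i$ is zero. By Lemma 1(b) and (F1), $\Psi_A$ is therefore injective on diagonal matrices for generic $A$.

**Lemma 2.** *Let $(A,\Sigma)$ be generic and satisfy Assumption 1. If every node has a full fan, or if $G$ is rigid, then $\operatorname{trdeg}\mathbb Q(\gamma_X)\ge k+n$.*

*Proof.* There are $k+N$ parameters. By (F2), it suffices to show that the Jacobian of $\gamma_X$ has a kernel of dimension at most $m$.

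*Step 1: the kernel equations.* Let $(\dot A,\dot\Sigma)$ lie in the kernel, and let dots denote derivatives in this direction. The blocks of $\mathcal O\mathcal R$ and $\mathcal OA\mathcal R$ are autocovariances, so both products have derivative zero.

Set $Y=\dot{\mathcal R}\mathcal R^+$, where $\mathcal R^+$ is a right inverse of $\mathcal R$. The first product gives $\dot{\mathcal O}=-\mathcal OY$ and then $\dot{\mathcal R}=Y\mathcal R$. The first blocks of these identities are $CY=0$ and $\dot PC^\top=YPC^\top$. The second product gives $\dot A=YA-AY$.

Now let $\Delta=YP+PY^\top-\dot P$. Then $\Delta C^\top=0$, and differentiating (2) gives $\Delta-A\Delta A^\top=Y\Sigma+\Sigma Y^\top-\dot\Sigma$. Hence

$$
Y\in\mathcal K_G(A),\qquad \Psi_A(Y\Sigma+\Sigma Y^\top-\dot\Sigma)=0. \tag{5}
$$

This linear system in $(Y,\dot\Sigma)$ has an $m$-dimensional space of trivial solutions, in which $Y$ is diagonal and $\dot\Sigma=2Y\Sigma$. We must show that there are no others.

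If $G$ is rigid, this follows from the injectivity of $\Psi_A$ on diagonal matrices. So assume that every node has a full fan. After subtracting a trivial solution, we may require $Y$ to have zero diagonal. We show that (5) then has only the zero solution.

*Step 2: a triangular system.* Number the nodes by decreasing distance to the observed set, with $C$ still selecting the observed coordinates. Let $M$ be a generic matrix supported on $G$, with nonzero diagonal. We claim that, for $R$ upper triangular and $L$ lower triangular,

$$
RM=ML\ \text{ and }\ CL=0\quad\Longrightarrow\quad R=L=0. \tag{6}
$$

By (F1), we may check this with $M$ equal to the identity minus the adjacency matrix of an exit forest. This $M$ is lower triangular, so $R=MLM^{-1}$ is diagonal. Also $CM^{-1}R=CLM^{-1}=0$, and $CM^{-1}$ has no zero column. Thus $R=0$ and $L=0$.

*Step 3: separating the scales.* By (F1), we may replace $A$ in (5) by $\alpha\hat A$ and let $\alpha\to\infty$. The first condition becomes $Y\in\mathcal K_G(\hat A)$. By (4), the second becomes

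$$
C\hat A^{-1}(Y\Sigma+\Sigma Y^\top-\dot\Sigma)=0 .
$$

Let $\Lambda=\operatorname{diag}(\tau,\tau^2,\dots,\tau^N)$. With $M$ generic as above, choose $\hat A=\Lambda M\Lambda$ and $\Sigma=\Lambda$. Introduce new unknowns $V$ and $D$ by $Y_{ij}=\tau^{-|i-j|}V_{ij}$ and $\dot\Sigma=\Lambda D$. The system now says that

$$
CV=0,\qquad CM^{-1}(\Lambda^{-1}Y\Lambda+Y^\top-D)=0,
$$

and that $(\Lambda^{-1}Y\Lambda)M-M(\Lambda Y\Lambda^{-1})$ is supported on $G$.

Let $V^+$ and $V^-$ be the strictly upper and strictly lower triangular parts of $V$. As $\tau\to\infty$, we have $\Lambda^{-1}Y\Lambda\to V^+$, $\Lambda Y\Lambda^{-1}\to V^-$ and $Y\to0$. It suffices to show that the limiting system has only the zero solution. Put $R=V^+-D$. Since $DM$ is supported on $G$, the limiting system is

$$
CV=0,\qquad CM^{-1}R=0,\qquad F:=RM-MV^-\ \text{ is supported on }G.
$$

*Step 4: using the fans.* We have $CM^{-1}F=-CV^-=0$, and $Fe_j$ vanishes outside $\mathrm{ch}(j)\cup\{j\}$.

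If $j$ is observed, its full fan shows that $\mathrm{ch}(j)\cup\{j\}$ is linked. Then $Fe_j=0$ by Lemma 1(b).

If $j$ is latent, put $\eta_j=F_{jj}/M_{jj}$. The vector $Fe_j-\eta_jMe_j$ vanishes outside the linked set $\mathrm{ch}(j)$. It is annihilated by $CM^{-1}$, because $Ce_j=0$. So it is zero.

Thus $F=M\eta$ for a diagonal matrix $\eta$ with $C\eta=0$. Applying (6) with $L=V^-+\eta$ gives $R=L=0$. Hence $V=0$ and $D=0$. ∎

Theorem 1 follows from Lemma 2 and the next lemma.

**Lemma 3.** *Suppose $\operatorname{trdeg}\mathbb Q(\gamma_X)\ge k+n$. Then every consistent model has $\|A'\|_0\ge k$. Those with $\|A'\|_0=k$ form finitely many equivalence classes, and each such class contains a generic model.*

*Proof.* Rescale a consistent model so that an exit forest has unit weights. The number of remaining parameters is

$$
(\|A'\|_0-m')+(n+m')=\|A'\|_0+n.
$$

They generate a field containing $\mathbb Q(\gamma_X)$, so $\|A'\|_0\ge k$. If equality holds, they are algebraically independent, and they are algebraic over $\mathbb Q(\gamma_X)$. Rescaling the latent processes by $m'$ further independent transcendental numbers then gives a generic model, since the scale factors and the old parameters are rational functions of the new parameters.

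In the case of equality, $m'\le k$, so there are finitely many choices of support and exit forest. Fix one. Consistency needs to be checked only at lags $h<N+n+m'$, because the difference of the two autocovariance sequences satisfies a linear recurrence of that order. The consistent normalized models therefore form a semialgebraic set. Its points are algebraic over a countable field, so the set is countable. A countable semialgebraic set is finite. ∎

## C Proof of Theorem 2

Let $(A',\Sigma')$ be consistent, with $\|A'\|_0\le k$. By Lemmas 2 and 3, $\|A'\|_0=k$ and $(A',\Sigma')$ is equivalent to a generic model. We do not yet know that it satisfies Assumption 1.

*Step 1: invariants of $(C,A)$.* Choose $N$ rows of $\mathcal O$ that form an invertible matrix $\mathcal O_*$, and let $J(A)=\mathcal O\mathcal O_*^{-1}$. This matrix is unchanged when $(C,A)$ is replaced by a similar pair $(CU,U^{-1}AU)$.

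Suppose that $J$ has derivative zero in a direction $\dot A$ supported on $G$. Then $\dot{\mathcal O}=-\mathcal OY$ with $Y=-\mathcal O_*^{-1}\dot{\mathcal O}_*$. The first block gives $CY=0$. Comparing consecutive blocks gives $CA^h(\dot A-YA+AY)=0$ for $h<N$, so $\dot A=YA-AY$. Thus $Y\in\mathcal K_G(A)$. By rigidity and (F2),

$$
\operatorname{trdeg}\mathbb Q(J(A))\ge k-m. \tag{7}
$$

*Step 2: the competitor has $m$ latent processes.* The nonzero eigenvalues of $A'$ are simple. To see this, let $\rho$ be the largest number of nodes covered by disjoint cycles in the support of $A'$, counting nonzero diagonal entries as cycles. Every matrix within this support has characteristic polynomial $z^{n+m'-\rho}f(z)$ with $f$ monic of degree $\rho$. If we keep only a largest family of cycles, with suitable weights, then $f$ has distinct nonzero roots. The same then holds for generic weights.

For large $h$, we may thus expand $\gamma_X(h)$ as a sum of pure exponentials in both models. In the true model, the coefficient of $\lambda_i^h$ is a nonzero matrix with column space spanned by $Cv_i$, by Lemma 1. Hence $\lambda_i$ is a simple eigenvalue of $A'$, and $Cv_i$ is parallel to the observed part of the corresponding eigenvector of $A'$.

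It follows that $(C,A)$ is similar over $\mathbb C$ to a pair whose entries are algebraic over $\mathbb Q(A')$. So $J(A)$ is algebraic over $\mathbb Q(A')$. With unit weights on an exit forest, $\operatorname{trdeg}\mathbb Q(A')\le k-m'$. Now (7) gives $m'\le m$. By Proposition 1, $m'=m$ and (3) holds.

*Step 3: $U$ does not depend on the variances or the scale.* Let $\alpha=\operatorname{tr}A=\operatorname{tr}A'$, which is nonzero. Rescale the competitor so that its exit forest has all weights equal to $\alpha$. Put $\hat A=A/\alpha$ and $\hat A'=A'/\alpha$.

The matrix $\hat A'$ has trace one and $m$ off-diagonal entries equal to one. So $\operatorname{trdeg}\mathbb Q(\hat A')\le k-m-1$. The entries of $J(A)$ are those of $J(\hat A)$ multiplied by integer powers of $\alpha$. So (7) gives $\operatorname{trdeg}\mathbb Q(J(\hat A))\ge k-m-1$. Since $J(\hat A')=J(\hat A)$, the entries of $\hat A'$ are algebraic over $\mathbb Q(J(\hat A))\subseteq\mathbb Q(\hat A)$.

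Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\hat A)$ in $\mathbb C$. Then

$$
U=\mathcal O_*(\hat A)^{-1}\mathcal O_*(\hat A')
$$

has entries in $\mathbb K$. The field $\mathbb K$ has transcendence degree $k-1$. By genericity, $s=\alpha^{-2}$ and $\Sigma_{11},\dots,\Sigma_{NN}$ are algebraically independent over $\mathbb K$. In particular, we may treat $s$ as an indeterminate over $\mathbb K$.

*Step 4: separating the noise sources.* Let $u_j$ be the columns of $U$. The last equation of (3) reads

$$
\sum_i\Sigma_{ii}\,\Phi_s(e_ie_i^\top)=\sum_j\Sigma'_{jj}\,\Phi_s(u_ju_j^\top).
$$

All the matrices $\Phi_s(\cdot)$ here have entries in $\mathbb K(s)$. Take a linear form with coefficients in $\mathbb K(s)$ that annihilates every $\Phi_s(u_ju_j^\top)$. It annihilates the left side. Since the $\Sigma_{ii}$ are linearly independent over $\mathbb K(s)$, it annihilates each $\Phi_s(e_ie_i^\top)$.

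So each $\Phi_s(e_ie_i^\top)$ lies in the $\mathbb K(s)$-span of the $N$ matrices $\Phi_s(u_ju_j^\top)$. The matrices $\Phi_s(e_ie_i^\top)$ are independent, as they are at $s=0$. The two families are therefore bases of the same space.

*Step 5: the columns of $U$.* Fix $j$. Since $\mathcal O$ has rank $N$, there is a least $p\ge0$ with $C\hat A^{-p-1}u_j\ne0$. Put $u=\hat A^{-p}u_j$, so that $Hu\ne0$. By (4),

$$
\Phi_s(u_ju_j^\top)=s^p\,\Phi_s(uu^\top). \tag{8}
$$

The matrix $\Phi_s(uu^\top)$ and the $N$ matrices $\Phi_s(e_ie_i^\top)$ are thus linearly dependent. They remain dependent at $s=0$, where the last $N$ are independent. Therefore

$$
u\,(Hu)^\top=\sum_i\beta_i\,e_ih_i^\top
$$

for some scalars $\beta_i$. Comparing rows shows that $h_i$ is parallel to $Hu$ whenever the $i$th coordinate of $u$ is nonzero. By Lemma 1(b) and Assumption 2, this happens for only one $i$.

Hence $u_j$ is a multiple of $A^pe_i$. By (8) and the independence in Step 4, different $j$ give different $i$. So $U$ is obtained by permuting and rescaling the columns of

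$$
U_0=[A^{p_1}e_1,\dots,A^{p_N}e_N]
$$

for some integers $p_i\ge0$.

*Step 6: all exponents vanish.* Hold the exponents fixed and regard $U_0^{-1}AU_0$ as a rational function of the entries of $A$. It equals $A$ whenever $A$ is diagonal and invertible. Its diagonal entries are therefore nonzero at our generic $A$. Up to order, they are the diagonal entries of $A'$.

So $A'$ satisfies Assumption 1, and Lemma 1(b) applies to the generic model equivalent to $(A',\Sigma')$. It gives $CA^{-1}u_j=CA'^{-1}e_j\ne0$. Thus $p=0$ in Step 5 for every $j$.

Consequently $U$ is a scaled permutation matrix, and it fixes the observed coordinates because $CU=C$. Finally, $U\Sigma'U^\top$ is diagonal and $\Psi_A$ is injective on diagonal matrices. So (3) gives $U\Sigma'U^\top=\Sigma$, and the two models are equivalent. ∎

## D Proof of Theorem 3

**(a)** Number the nodes in the given order. Let $A$ have algebraically independent entries on the diagonal and on the forward edges, and zeros elsewhere. Let $Y\in\mathcal K_G(A)$ have zero diagonal. We show that $Ye_j=0$ by downward induction on $j$.

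Put $y=Ye_j$. This vector vanishes at $j$ and at the observed nodes. Since $A$ is lower triangular and the later columns of $Y$ vanish,

$$
(YA-AY)e_j=(A_{jj}I-A)\,y .
$$

The left side vanishes outside $\mathrm{ch}(j)\cup\{j\}$.

For a latent node $x\ne j$, let $\pi(x)$ be its successor on the fan of $j$ if $x$ lies on that fan, and let $\pi(x)=x$ otherwise. The map $\pi$ is injective. Its image avoids $\mathrm{ch}(j)\cup\{j\}$, because every child of $j$ lies on the fan with predecessor $j$.

Consider the square submatrix of $A_{jj}I-A$ with columns $x$ and rows $\pi(x)$. Its nonzero entries are algebraically independent, and every entry in position $(\pi(x),x)$ is nonzero. It is therefore invertible, and $y=0$.

**(b)** The hypothesis is preserved by small changes of the lengths. We may therefore assume that the lengths $\ell_e$ are integers and that all shortest paths are unique. Write $\mathcal P(j,o)$ for the shortest path from $j$ to $o$, and $\ell(j,o)$ for its length.

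Give $A$ distinct diagonal entries $\mu_i$, and give each edge $e$ the weight $a_e\varepsilon^{\ell_e}$. For small $\varepsilon$, the matrix $A$ has a simple eigenvalue $\lambda_j$ near $\mu_j$. Normalize its eigenvector by $v_j(j)=1$. Both are analytic in $(\varepsilon,\mu,a)$. For $i\ne j$,

$$
v_j(i)=\frac{1}{\lambda_j-\mu_i}\sum_{x\ne i}A_{ix}\,v_j(x).
$$

Iterating this expresses $v_j(o)$ as a convergent sum over walks from $j$ to $o$ that do not return to $j$. Hence, for $o$ reachable from $j$, the function $f_{jo}=\varepsilon^{-\ell(j,o)}v_j(o)$ is analytic at $\varepsilon=0$, with value

$$
\prod_{e\in\mathcal P(j,o)}a_e\ \Big/\prod_{x\in\mathcal P(j,o),\,x\ne j}(\mu_j-\mu_x).
$$

Let $\Xi_\varepsilon$ map $(\mu,a)$ to all the $\lambda_j$ and all the ratios $f_{jo}/f_{jo'}$, where $o$ and $o'$ are observed nodes reachable from $j$. Consider its derivative at $\varepsilon=0$ and $a=\mathbf 1$. A kernel vector has $\dot\mu=0$, and

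$$
\phi(j):=\sum_{e\in\mathcal P(j,o)}\dot a_e
$$

does not depend on $o$. Taking $o=j$ shows that $\phi$ vanishes on the observed nodes. Each edge $e=(j,i)$ begins some $\mathcal P(j,o)$, whose remainder is $\mathcal P(i,o)$. So $\dot a_e=\phi(j)-\phi(i)$, and the kernel has dimension at most $m$. The same bound holds for a fixed small $\varepsilon>0$.

For this $A$, let $Y\in\mathcal K_G(A)$. Since $Ce^{tY}=C$, the eigenvalues and the directions of the vectors $Cv_j$ are constant along the curve $e^{tY}Ae^{-tY}$. Its tangent $YA-AY$ is supported on $G$, and hence lies in the kernel of $d\Xi_\varepsilon$.

The map $Y\mapsto YA-AY$ is injective on $\mathcal K_G(A)$. Indeed, if $Y$ commutes with $A$, then $Yv_j=c_jv_j$ for scalars $c_j$. Since $CY=0$ and $Cv_j\ne0$, every $c_j$ is zero. Thus $\dim\mathcal K_G(A)\le m$.

**Assumption 2.** In both cases every node has a full fan. In (b), this is because unique shortest paths from $j$ with different first edges meet only at $j$. Given a nonempty latent set, take two paths from the fan of one of its members. Their first nodes outside the set are two distinct children of the set. ∎

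## E Proof of Proposition 2

Under finite fourth moments, the sample autocovariances have error $O_P(T^{-1/2})$. So the true model is kept in step 2 with probability tending to one. On this event the output lies in the compact set

$$
\Theta_0=\{(A',\Sigma')\in\Theta:\ \|A'\|_0+m'\le k+m\},
$$

and its autocovariances at lags below $2\bar N$ are within $2T^{-1/3}$ of the true ones.

Let $\Theta_*\subseteq\Theta_0$ be the compact set on which these autocovariances equal the true ones. By the recurrence used in Lemma 3, they are then equal at all lags. Take a member of $\Theta_*$ and delete any latent nodes with no path to an observed node. By Proposition 1 and Theorem 2, at least $m$ latent nodes and $k$ nonzero entries remain. So nothing was deleted, both bounds are equalities, and the model is equivalent to the true one.

By continuity and compactness, the distance from the output to $\Theta_*$ tends to zero in probability. Each point of $\Theta_*$ has a neighborhood in $\Theta_0$ on which the support is constant, since nonzero entries stay nonzero and no entry can be added. Hence the output has the true graph with probability tending to one. ∎

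## F Proof of Theorem 4

In both families, every latent node has at least two children. It therefore suffices to verify condition (b) of Theorem 3.

**(a)** Let $\Omega$ be the antisymmetric bilinear form on $\mathbb R^r$ with $\Omega(e_a,e_b)=-1$ for $a<b$. Give the edge from $x$ to $x+u$ the length $1+\delta\,\Omega(x,u)$. Choose $\delta>0$ so small that all lengths are positive and every shortest path has the least possible number of steps. Replacing two consecutive steps $u',u$ by $u,u'$ changes the length of a path by $2\delta\,\Omega(u,u')$.

For $1\le a\le r$, let $c_a$ be the corner whose coordinates are $1$ before position $a$ and $L$ from position $a$ on. We observe these corners and their opposites.

A shortest path to $c_a$ uses only the steps $-e_b$ with $b<a$ and $e_b$ with $b\ge a$. Each such step $u'\ne e_a$ has $\Omega(e_a,u')=-1$. So a shortest path makes all its steps $e_a$ first. If the edge $(x,x+e_a)$ exists, at least one such step is needed, and this edge begins every shortest path from $x$ to $c_a$. The opposite corner serves the edges $(x,x-e_a)$ in the same way.

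**(b)** Use unit lengths. Fix a node $j$ and one of its $d$ outgoing edges, $e$. Reveal the graph one edge at a time by breadth-first search from $j$. Call a revealed edge a *collision* if its head has been seen before. Let $K_q$ be the number of collisions among the edges leaving depth $q$. Note that $K_0=0$.

Let $S_q$ be the set of nodes at depth $q\ge1$ all of whose shortest paths from $j$ begin with $e$. Then $|S_1|=1$. At depth $q$, reveal the edges leaving $S_q$ first. Each of them that is not a collision finds a new node. That node belongs to $S_{q+1}$ unless it is hit by a later collision from the same depth. Therefore

$$
\frac{|S_{q+1}|}{d^{q+1}}\ge\frac{|S_q|}{d^q}-\frac{K_q}{d^{q+1}}. \tag{9}
$$

Let $q_*$ be the largest integer with $d^{q_*}\le N/(144d)$, and consider $q<q_*$. At most $d^{q+1}$ edges leave depth $q$, and at most $2d^{q+1}$ nodes have been seen when they are revealed. For large $N$, each is a collision with conditional probability at most $3d^{q+1}/N$.

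The depths with $d^{q+1}\le N^{1/5}$ have at most one collision in total, except with probability $O(N^{-6/5})$. Their total loss in (9) is then at most $1/d^2$.

For the other depths, we use the Chernoff bound: a binomial variable with mean $\nu$ exceeds $t\ge6\nu$ with probability at most $2^{-t}$. It gives

$$
K_q\le18\,d^{2q+2}/N+2\log_2N,
$$

except with probability $N^{-2}$ for each depth. Their total loss in (9) is then at most $36d^{q_*}/N+o(1)\le 1/(4d)+o(1)$.

So, with probability $1-O(N^{-6/5})$,

$$
|S_{q_*}|\ge d^{q_*}\Big(\frac1d-\frac1{d^2}-\frac1{4d}-o(1)\Big)\ge\frac{d^{q_*}}{5d}\ge\frac{N}{720\,d^3}.
$$

The observed set is independent of the graph. It misses a set of this size with probability at most $\exp(-n/(720d^3))\le N^{-2}$. A union bound over the $dN$ edges completes the proof. ∎

## G Proof of Proposition 3

By Lemma 1, $\gamma_X(h)=\sum_{i=1}^N\lambda_i^hR_i$, where each $R_i$ is an $n\times n$ matrix of rank one. Hence

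$$
\operatorname{trdeg}\mathbb Q(\gamma_X)\le N+N(2n-1)=2nN.
$$

Give an exit forest unit weights. The remaining $k+n$ parameters are algebraically independent, and $k+n=(\bar d+1)N+n>2nN$. By (F1) and (F2), the Jacobian of the first $2N$ autocovariances has constant rank less than $k+n$ near the true parameters. By the constant rank theorem, the consistent models with this support and normalization include a manifold of positive dimension. Each equivalence class contains only finitely many normalized models, so infinitely many classes occur. ∎
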